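# Sharp thresholds for the training time and the width in deep gradient flow methods for PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep gradient flow method (DGFM) solves a parabolic PDE by training one neural network in each of $K$ time steps. Liu, Papapantoleon and Rou showed that a single training, started from random parameters, reaches the minimizer as the width $n$ and then the training time $\tau$ tend to infinity. We determine what the whole method computes when $K$, $n$ and $\tau$ grow together. For wide networks and non-degenerate data, it converges to the solution if and only if $\tau/\log K\to\infty$. For $\tau$ proportional to $\log K$, it computes a finite-dimensional Galerkin approximation instead. The required width depends on a choice that is invisible in a single step. If all steps start from the same random parameters, a width polylogarithmic in $K$ suffices. If the parameters are redrawn in each step, then $n=K^p$ suffices for $p>1$, while for every $p<1$ the output can collapse to zero even though $\tau/\log K\to\infty$. All results concern the nonlinear network with both layers trained.

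## 1. Introduction

Deep gradient flow methods discretize an evolution equation in time and treat each step as the minimization of an energy over neural networks. They extend the deep Ritz method of E and Yu [3], and have been developed by Georgoulis, Loulakis and Tsiourvas [5], Park, Kim, Son and Hwang [18], and Papapantoleon and Rou [17], among others. Consider the PDE
$$
u_t+\mathcal Au=0\quad\text{on }[0,T]\times\mathbb R^d,\qquad u(0)=u_0. \tag{1.1}
$$
A DGFM for (1.1) has three parameters: the number of time steps $K$, the number of neurons $n$, and the training time $\tau$ spent on each step. It returns approximations $U^k$ of $u(t_k)$, where $t_k=kh$ and $h=T/K$. Its generalization error is
$$
\mathcal E_{\rm gen}=\max_{0\le k\le K}\|U^k-u(t_k)\|_{L^2}.
$$

Liu, Papapantoleon and Rou [12] analyze the training in one time step. Their network starts from random parameters, and its initial output vanishes in the wide limit. They prove that it reaches the minimizer when first $n\to\infty$ and then $\tau\to\infty$, with $h$ fixed.

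We ask what this method computes when $K$ grows together with $n$ and $\tau$. After each restart the network has to relearn the entire solution, and it forgets a little of it. The component along an eigenfunction of the tangent kernel with eigenvalue $\gamma$ is multiplied by about $1-e^{-\gamma\tau}$. A finer time grid gives more occasions to forget. Our answer has three parts.

- *Training time.* For non-degenerate data, the error tends to zero exactly when $\tau/\log K\to\infty$. If $\tau/\log K\to\ell$ and $1/\ell$ is not an eigenvalue, the method becomes the Galerkin method on the finitely many eigenfunctions with $\ell\gamma>1$.
- *Common initialization.* If one draw of the initial parameters is reused in all steps, these statements hold once $n$ exceeds a fixed power of $\tau$ and $\log K$. The power does not depend on the dimension or on the PDE.
- *Independent initializations.* If the parameters are redrawn in each step, the statements hold for $n\ge K^p$ with any $p>1$. They fail in general for every $p<1$.

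The last two parts cannot be obtained by adding up one-step errors. In each step a network deviates from its wide limit by a negative power of $n$, and we allow as many as $\exp(n^\kappa)$ steps for some $\kappa>0$. The main tool is a sectorial resolvent bound for the propagator of the training dynamics. It holds although the tangent kernel moves during training.

Several articles study the training error of neural PDE solvers. Jiang, Sirignano and Cohen [8] and Sirignano, Spiliopoulos and Cohen [20] prove global convergence for residual-based methods, which involve a single training. Zhang, Chen, Vanden-Eijnden and Peherstorfer [21] bound the error of time-stepping schemes in terms of the residuals left in each step. Zheng, Wang and Yang [22] propagate the error of a Gauss–Newton-type inner solver, assuming a non-degenerate Jacobian and a given one-step approximation accuracy. These are sufficient conditions. To our knowledge, neither the thresholds above nor the limits below the thresholds were known.

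The forgetting mechanism has precedents. Mobahi, Farajtabar and Bartlett [14] show that repeatedly refitting a kernel regressor to its own output leaves fewer and fewer basis functions. Dohmatob, Feng and Kempe [2] study the degradation of repeated linear regression. The appearance of a projected equation resembles the Zeno product formula; see Exner, Ichinose, Neidhardt and Zagrebnov [4]. These works concern kernel or linear models. For the nonlinear network we use the lazy training argument [1, 7], the theory of Ritt operators [13, 16], the frozen coefficient method of Kato and Tanabe [10], and the neural tangent hierarchy of Huang and Yau [6].

Section 2 describes the method and states the main results. Section 3 treats the wide network limit. Sections 4 and 5 treat finite networks with common and independent initializations, respectively. The appendix contains two auxiliary estimates.

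### 1.1. Notation

Let $\mathcal V=H^1(\mathbb R^d)$ and $\mathcal H=L^2(\mathbb R^d)$. The norms of $\mathcal V$, $\mathcal H$ and $\mathcal V^*$ are $\|\cdot\|$, $\|\cdot\|_0$ and $\|\cdot\|_*$. Operator norms are taken on $\mathcal V$ unless stated otherwise. The bracket $\langle\cdot,\cdot\rangle$ denotes both the inner product of $\mathcal H$ and the duality pairing.

We write $|\cdot|$ for the Hilbert norm on tensor powers of $\mathcal V$. A tensor acts on $f\in\mathcal V^*$ through its last factor, so that $(v\otimes w)f=\langle f,w\rangle v$. In particular, $Q\in\mathcal V\otimes\mathcal V$ maps $\mathcal V^*$ to $\mathcal V$ with norm at most $|Q|$.

## 2. Deep gradient flow methods with restarts

Write $\mathcal A=\mathcal L+F$. The following conditions on the operators come from Assumptions (CON), (GÅ) and (SA) of [12].

**Assumption (PDE).** The operators $\mathcal L:\mathcal V\to\mathcal V^*$ and $F:\mathcal V\to\mathcal H$ are linear and bounded, and $u_0\in\mathcal V$. The form $a(v,w)=\langle\mathcal Lv,w\rangle$ is symmetric, and there are $\lambda_1>0$ and $\lambda_2\ge0$ with
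$$
a(v):=a(v,v)\ge\max\{0,\ \lambda_1\|v\|^2-\lambda_2\|v\|_0^2\}.
$$

Then (1.1) has a unique solution $u$ in $\mathcal W=L^2(0,T;\mathcal V)\cap H^1(0,T;\mathcal V^*)$; see [12, Theorem 3.2]. Given the previous approximation $U$, the loss of one step is
$$
I(v;U)=\tfrac12\|v-U\|_0^2+\tfrac h2a(v)+h\langle FU,v\rangle=\tfrac12\|v-JU\|_h^2+\text{const},
$$
where
$$
\langle v,w\rangle_h=\langle v,w\rangle+h\,a(v,w),\qquad J=(1+h\mathcal L)^{-1}(1-hF).
$$

Fix $\delta\in(\frac12,1)$. For $\theta=(\beta,\alpha,c)\in\mathbb R\times(\mathbb R\setminus\{0\})\times\mathbb R^d$, the neuron and the network of [12] are
$$
\sigma(\theta)=\beta\,\psi(\alpha\,\cdot+c),\qquad V^n(\theta^1,\dots,\theta^n)=n^{-\delta}\sum_{i=1}^n\sigma(\theta^i).
$$

**Assumption (NNI).** The activation satisfies $\psi\in C_c^\infty(\mathbb R^d)$ and $\int\psi\ne0$. The random vector $\vartheta=(\beta_0,\alpha_0,c_0)$ has independent entries $\beta_0,\alpha_0,c_0$. The law of $\beta_0$ is symmetric, the laws of $\alpha_0$ and $c_0$ have full support, and
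$$
\mathbb E\big[\beta_0^2+|c_0|^2+|\alpha_0|+|\alpha_0|^{-d-2}\big]<\infty .
$$

Let $r_n\to\infty$ with $r_n\le\log n$, and set
$$
\Theta(r)=\{|\beta|\le r,\ 1/r\le|\alpha|\le r,\ |c|_\infty\le r\}.
$$
The clipped vector $\hat\vartheta$ is the point of $\Theta(r_n)$ nearest to $\vartheta$. A *seed* consists of $n$ independent copies of $\hat\vartheta$.

Set $U^0=u_0$. Given $U^k$, start the gradient flow
$$
\dot{\boldsymbol\theta}_s=-n^{2\delta-1}\,\nabla_{\boldsymbol\theta}\,I\big(V^n(\boldsymbol\theta_s);U^k\big) \tag{2.1}
$$
at a seed, run it for a time $\tau\ge1$, and put $U^{k+1}=V^n(\boldsymbol\theta_\tau)$. If a flow ceases to exist, all errors are set to $+\infty$. We speak of a *common seed* if all steps use the same seed, and of *fresh seeds* if the seeds are independent.

The tangent kernels without and with clipping are
$$
Z=\mathbb E\sum_{l=1}^{d+2}\partial_l\sigma(\vartheta)\otimes\partial_l\sigma(\vartheta),\qquad \bar Z=\mathbb E\sum_{l=1}^{d+2}\partial_l\sigma(\hat\vartheta)\otimes\partial_l\sigma(\hat\vartheta).
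$$
By Lemma A.1, the operator $Z$ on $\mathcal H$ has an orthonormal eigenbasis $(e_j)\subset\mathcal V$ with summable eigenvalues $\gamma_1\ge\gamma_2\ge\dots>0$. For $0\le\ell<\infty$, let
$$
\mathcal V_\ell=\operatorname{span}\{e_j:\ell\gamma_j>1\}.
$$
Let $u_\ell:[0,T]\to\mathcal V_\ell$ be the Galerkin solution, defined by
$$
\langle u_\ell'+\mathcal Au_\ell,w\rangle=0,\qquad\langle u_\ell(0)-u_0,w\rangle=0\qquad\text{for all }w\in\mathcal V_\ell .
$$
We call $u_0$ *degenerate* if it belongs to an $\mathcal A$-invariant subspace of some $\mathcal V_\ell$. Assumptions (PDE) and (NNI) are in force from now on.

**Theorem 2.1 (Common seed).** *There is $\kappa>0$, depending only on $\delta$, with the following property. Use a common seed, and let $K\to\infty$ with $\max\{\tau,\log K\}\le n^\kappa$.*

*(a) If $\tau/\log K\to\infty$, then $\mathcal E_{\rm gen}\to0$ in probability.*

*(b) If $\tau/\log K\to\ell<\infty$ and $\ell\gamma_j\ne1$ for all $j$, then for every $t_*\in(0,T]$,*
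$$
\max_{t_k\ge t_*}\|U^k-u_\ell(t_k)\|_0\to0\quad\text{in probability}.
$$

*(c) If $\liminf\tau/\log K<\infty$ and $u_0$ is not degenerate, then $\mathcal E_{\rm gen}$ does not tend to zero in probability.*

**Theorem 2.2 (Fresh seeds).** *Use fresh seeds and let $K\to\infty$.*

*(i) For every $p>1$ there is $\kappa=\kappa(\delta,p)>0$ such that statements (a)–(c) hold whenever $n\ge K^p$ and $\tau\le n^\kappa$.*

*(ii) Let $0<p<1$ and $\beta_0=0$. There is a sequence $\omega_n\to\infty$, with $\omega_n\le\log n$, such that for $n=\lfloor K^p\rfloor$, $\tau\le\omega_n\log n$ and every $t_*\in(0,T]$,*
$$
\max_{t_k\ge t_*}\|U^k\|_0\to0\quad\text{in probability}.
$$

**Example 2.3 (Heat and Black–Scholes equations).** Let $\mathcal A$ be a second-order differential operator with constant coefficients. The level sets of its symbol have measure zero, so it has no eigenfunction in $L^2$. Hence only $u_0=0$ is degenerate. With a common seed, the method converges for $\tau=(\log K)^2$ and $n=\lceil(\log K)^{2/\kappa}\rceil$. With the same width and $\tau=\sqrt{\log K}$, its output tends to zero, although $K$, $n$ and $\tau$ all diverge.

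Now take $\beta_0=0$, $n=\lfloor K^{0.99}\rfloor$ and $\tau=\omega_n\log n$. The output tends to $u$ with a common seed, and to zero with fresh seeds.

**Remark 2.4.** As in [12], integrals are evaluated exactly and training runs in continuous time. In [12] the parameters are also clipped during training. Since this makes the network non-differentiable on the boundary of $\Theta(r_n)$, we clip only the initial values. The parameters turn out to stay inside $\Theta(2r_n)$, so clipping at that level during training would never be active.

We do not decide the case $p=1$, and we prove the collapse only for $\beta_0=0$ and the training times stated. Starting each step from the previously trained parameters is a different algorithm, which is not considered here.

## 3. The threshold in the wide network limit

In the wide limit, training follows the linear flow $\dot V_s=\mathcal T(JU-V_s)$ with $V_0=0$; compare [12, Section 4]. One time step is then $U\mapsto SU$, where
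$$
\mathcal T=\bar Z(1+h\mathcal L),\qquad W=e^{-\tau\mathcal T},\qquad S=(1-W)J. \tag{3.1}
$$
We take (3.1) as a definition. The comparison with the finite network is made in Sections 4 and 5.

**Theorem 3.1.** *Let $K,n\to\infty$. Then statements (a)–(c) of Theorem 2.1 hold for the deterministic sequence $\bar U^k=S^ku_0$ in place of $U^k$.*

The operator $\mathcal T$ is compact, self-adjoint and nonnegative for $\langle\cdot,\cdot\rangle_h$. Thus $1-W$ is a contraction for $\|\cdot\|_h$. Lemma A.2 gives $\|Sw\|_h^2+\frac h2a(w)\le(1+Ch)\|w\|_h^2$, and therefore
$$
\max_{k\le K}\|S^kw\|_h^2+h\sum_{k<K}\|S^kw\|^2\le C\|w\|_h^2. \tag{3.2}
$$

By Lemma A.1, $\mathcal T\to Z$ in operator norm on $\mathcal V$. The Riesz projections around each nonzero eigenvalue of $Z$ therefore converge in norm [9, Chapter IV, §3]. Hence the ordered eigenvalues $\gamma_j^h$ of $\mathcal T$ converge to $\gamma_j$. Along a subsequence, $\langle\cdot,\cdot\rangle_h$-orthonormal eigenfunctions $e_j^h$ converge in $\mathcal V$ to an orthonormal eigenbasis of $Z$, again denoted by $(e_j)$. The assertions do not depend on the choice of this basis, so it suffices to argue along such subsequences. We will use the identity
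$$
\langle Jw,e_j^h\rangle_h=\langle w,e_j^h\rangle_h-h\langle\mathcal Aw,e_j^h\rangle . \tag{3.3}
$$

The next lemma shows that insufficiently trained modes disappear.

**Lemma 3.2.** *Suppose that $\gamma_{N+1}\limsup(\tau/\log K)<1$. Let $\Pi^h$ be the $\langle\cdot,\cdot\rangle_h$-orthogonal projection onto the span of $e_1^h,\dots,e_N^h$. Then, for every $t_*\in(0,T]$,*
$$
\max_{t_k\ge t_*}\|(1-\Pi^h)\bar U^k\|_h\to0 .
$$

*Proof.* By (3.3) and the inequalities of Young and Gårding,
$$
\|\Pi^hJw\|_h^2\ge\|\Pi^hw\|_h^2-C_Nh\|w\|\,\|w\|_h\ge\|\Pi^hw\|_h^2-\tfrac h2a(w)-C_N'h\|w\|_h^2 .
$$
Subtract this from the bound $\|Jw\|_h^2\le(1+Ch)\|w\|_h^2-\frac h2a(w)$ of Lemma A.2. This gives
$$
\|(1-\Pi^h)Jw\|_h^2\le\|(1-\Pi^h)w\|_h^2+C_N''h\|w\|_h^2 .
$$
On the range of $1-\Pi^h$ we have $0\le1-W\le1-\mu$, where $\mu=\exp(-\tau\gamma_{N+1}^h)$. By (3.2), the numbers $y_k=\|(1-\Pi^h)\bar U^k\|_h^2$ therefore satisfy $y_{k+1}\le(1-\mu)y_k+Ch$. It follows that $y_k\le C(e^{-k\mu}+h/\mu)$. The hypothesis gives $K\mu\to\infty$, which proves the claim. ∎

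*Proof of Theorem 3.1.* (a) Let $\phi(t)=\sum_{j\le N}\phi_j(t)e_j$ with $\phi_j\in C^1[0,T]$. Put $\phi^k=\sum_{j\le N}\phi_j(t_k)e_j^h$ and $z^k=\bar U^k-\phi^k$. Then
$$
z^{k+1}=(1-W)\big(Jz^k-h(1+h\mathcal L)^{-1}f^k\big)-W\phi^{k+1},\qquad f^k=\frac{\phi^{k+1}-\phi^k}h+\mathcal L\phi^{k+1}+F\phi^k .
$$
We have $\|W\phi^{k+1}\|_h\le C_\phi\exp(-\tau\gamma_N^h)=o(h)$. Lemma A.2 and the inequality $(x+y)^2\le(1+h)x^2+(1+h^{-1})y^2$ yield
$$
\|z^{k+1}\|_h^2\le(1+Ch)\|z^k\|_h^2+Ch\|f^k\|_*^2+o(h),
$$
where $C$ does not depend on $\phi$. Consequently,
$$
\limsup\max_k\|z^k\|_h^2\le C\big(\|u_0-\phi(0)\|_0^2+\|\phi'+\mathcal A\phi\|_{L^2(0,T;\mathcal V^*)}^2\big).
$$
The space $\mathcal W$ embeds in $C([0,T];\mathcal H)$ and contains $C^1([0,T];\mathcal V)$ as a dense subspace [11, Chapter 1]. Since $u'+\mathcal Au=0$, we obtain
$$
\limsup\max_k\|\bar U^k-u(t_k)\|_0\le C\|u-\phi\|_{\mathcal W}.
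$$
By Lemma A.1 the functions $\phi$ are dense in $\mathcal W$, and (a) follows.

(b) Let $N=\dim\mathcal V_\ell$. For $j\le N$ we have $\exp(-\tau\gamma_j^h)=o(h)$. By (3.2) and (3.3), uniformly in $k$,
$$
\langle\bar U^k,e_j^h\rangle_h=\langle u_0,e_j\rangle-h\sum_{i<k}\langle\mathcal A\bar U^i,e_j^h\rangle+o(1).
$$
By (3.2), the step function with values $\bar U^k$ has a weak limit $w$ in $L^2(0,T;\mathcal V)$ along a subsequence. The sums above are uniformly $\frac12$-Hölder continuous in $t_k$. Hence the right-hand side converges uniformly to
$$
w_j(t)=\langle u_0,e_j\rangle-\int_0^t\langle\mathcal Aw(t'),e_j\rangle\,dt' .
$$
By Lemma 3.2, the step function converges in $\mathcal H$ to $\sum_{j\le N}w_je_j$, uniformly on each $[t_*,T]$. So $w=\sum_{j\le N}w_je_j$, and the last display shows that $w=u_\ell$.

(c) Pass to a subsequence on which $\tau/\log K$ is bounded, and choose $N$ as in Lemma 3.2. If the error tends to zero, then $u(t)\in\operatorname{span}\{e_1,\dots,e_N\}$ for $t>0$, and by continuity for $t=0$. The finite-dimensional space spanned by all $u(t)$ then contains $\mathcal Au(t)=-u'(t)$. It is $\mathcal A$-invariant, so $u_0$ is degenerate. ∎

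## 4. Convergence with a common seed

We now show that the finite network follows the scheme (3.1) through all time steps. Set
$$
\varepsilon=n^{\delta-1},\qquad\nu=n^{\frac12-\delta},\qquad\Lambda=n^\kappa,
$$
and assume $\tau,\log K\le\Lambda$. Note that $\varepsilon\nu=n^{-1/2}\le\min\{\varepsilon,\nu\}$.

We write $x\preceq y$ if $x\le\Lambda^Cy$ for all large $n$ and $K$, and we write $O_\Lambda(y)$ for a term of norm $\preceq y$. The exponent $C$ depends only on $\delta$ and on the exponents in the hypotheses. In particular, it does not depend on $\kappa$. Every constant and every fixed power of $\log n$ is eventually below $\Lambda$.

We call $x$ *small* if $x\preceq n^{-\eta}$ for some $\eta>0$ depending only on $\delta$ and, in Section 5, on $p$. Only finitely many exponents occur in the proofs. We choose $\kappa$ last, so that small quantities lie below all the negative powers of $\Lambda$ that are needed.

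**Theorem 4.1.** *With a common seed, and with probability at least $1-e^{-\Lambda}$,*
$$
\max_{k\le K}\|U^k-S^ku_0\|\preceq\varepsilon+\nu .
$$

The proof rests on four preparatory results. In the first three, all spaces are complexified.

### 4.1. The training propagator

For a constant kernel $A\ge0$, the operator $1-e^{-\tau A}$ is a contraction. For a moving kernel, its analogue need not be. We show that its powers nevertheless stay bounded.

**Lemma 4.2.** *Let $A\ge0$ be a bounded self-adjoint operator on a complex Hilbert space. Let $s\mapsto B_s$ be a norm-continuous family of bounded operators with $\int_0^\tau\|B_s\|\,ds\le\frac14$. Let $P:x_0\mapsto x_\tau$ be the solution operator of $\dot x_s=-(A+B_s)x_s$. Then, in the operator norm of that space,*
$$
\|(1-P)^m\|+(m+1)\|P(1-P)^m\|\le C\qquad\text{for all }m\ge0,
$$
*with a universal constant $C$.*

*Proof.* Let $z=|z|e^{i\varphi}\neq0$ with $\pi/6\le|\varphi|\le\pi$. We first show that
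$$
\|(z-P)^{-1}\|\le4/|z|. \tag{4.1}
$$
Put $y_s=|z|^{-s/\tau}x_s$ and $\tilde A=A+\tau^{-1}\log|z|$. The equation $(z-P)x_0=f$ is equivalent to the boundary value problem
$$
\dot y_s=-(\tilde A+B_s)y_s,\qquad e^{i\varphi}y_0-y_\tau=f/|z| .
$$
Let $G_s=e^{-s\tilde A}(e^{i\varphi}-e^{-\tau\tilde A})^{-1}$. We have $|e^{i\varphi}-x|\ge\frac12\max\{1,x\}$ for $x>0$. The spectral theorem therefore gives $\|G_s\|\le2$ for $0\le s\le\tau$. By variation of constants, the boundary value problem is equivalent to
$$
y_s=\frac{G_sf}{|z|}-e^{i\varphi}\int_0^sG_{s-s'}B_{s'}y_{s'}\,ds'-\int_s^\tau G_{\tau+s-s'}B_{s'}y_{s'}\,ds' .
$$
The integral operator has norm at most $\frac12$ in the supremum norm. Thus there is a unique solution, and $\|y_0\|\le4\|f\|/|z|$. This proves (4.1).

Grönwall's inequality gives $\|P\|\le e^{1/4}<1.3$. Hence the spectrum of $P$ lies in
$$
\Omega=\{|z|<1/(m+1)\}\cup\{0<|z|<3/2,\ |\arg z|<\pi/6\},
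$$
and $\|(z-P)^{-1}\|\le8/|z|$ on $\partial\Omega$. For $|z|\le3/2$ and $|\arg z|\le\pi/6$, we have $|1-z|^2\le1-|z|/5$. For $|z|=1/(m+1)$, we have $|1-z|^m\le e$. So $|1-z|^m\le Ce^{-m|z|/10}$ on $\partial\Omega$, and Cauchy's formula gives, for $b\in\{0,1\}$,
$$
\|P^b(1-P)^m\|\le C\int_{\partial\Omega}|z|^{b-1}e^{-m|z|/10}\,|dz|\le C'(m+1)^{-b}.\qquad\blacksquare
$$

The second half of this proof is the standard argument for Ritt operators [13, 16]. For $A=0$, a related localization of the spectrum appears in the work of Moan and Niesen [15] on the Magnus series.

### 4.2. Training with a prescribed kernel

A *kernel path* is a continuous map $Q:[0,\tau]\to\mathcal V\otimes\mathcal V$, with norm $|Q|=\sup_s|Q_s|$. Consider the linear equation
$$
\dot V_s=Q_s\rho_s,\qquad\rho_s=U-hFU-(1+h\mathcal L)V_s,\qquad V_0=v, \tag{4.2}
$$
and write $V_\tau=S_QU+W_Qv$. Then $S_{\bar Z}=S$ and $W_{\bar Z}=W$. Let $P_Q(s,s')$ be the propagator of $\dot x_s=-Q_sx_s$, and put $P_Q=P_Q(\tau,0)$.

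**Lemma 4.3.** *Let $|Q-\bar Z|<2\Lambda^{-3}$. Then*
$$
S_Q=1-P_Q-hB_Q,\qquad W_Q=P_Q-hB_Q', \tag{4.3}
$$
*and the operators*
$$
(U,v)\mapsto V_s,\qquad B_Q,\qquad B_Q',\qquad(1-P_Q)^m,\qquad(m+1)P_Q(1-P_Q)^m
$$
*have norm $\preceq1$, uniformly in $s\le\tau$ and $m\ge0$. They are holomorphic in $Q$, and their first two derivatives are $\preceq1$ for $|Q-\bar Z|\le\Lambda^{-3}$. Moreover,*
$$
\|S^m\|+(m+1)\|S^mW\|\preceq1\qquad\text{for }m\le K. \tag{4.4}
$$

*Proof.* We have $|\bar Z|\le C$ and $\|(1+h\mathcal L)w\|_*\le C\|w\|_h$. Since $1-e^{-s\mathcal T}=\int_0^s\mathcal Te^{-s'\mathcal T}ds'$, it follows that
$$
\|(1-e^{-s\mathcal T})w\|\le C\tau\|w\|_h\qquad\text{for }s\le\tau. \tag{4.5}
$$
In particular $\|e^{-s\mathcal T}\|\le C\tau$. The generator of (4.2) differs from $-\mathcal T$ by at most $C\Lambda^{-3}$. Its propagator therefore has norm at most $C\tau\exp(C\tau^2\Lambda^{-3})\preceq1$, which bounds $V_s$. The same argument with $h=0$ bounds $P_Q(s,s')$.

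The function $x_s=U-V_s$ solves $\dot x_s=-Q_sx_s+hQ_s(\mathcal LV_s+FU)$. This gives (4.3) with
$$
B_QU+B_Q'v=\int_0^\tau P_Q(\tau,s)\,Q_s(\mathcal LV_s+FU)\,ds,
$$
and the bounds on $B_Q$ and $B'_Q$ follow.

Lemma 4.2 applies on $\mathcal H$ with $A=\bar Z$. The operator $1-P_Q=\int_0^\tau Q_sP_Q(s,0)\,ds$ has norm $\preceq1$ from $\mathcal H$ to $\mathcal V$. Splitting off one such factor transfers the bounds of Lemma 4.2 to $\mathcal V$ for $m\ge1$. The case $m=0$ is already covered. Holomorphy follows from the Dyson series, and the derivative bounds follow from Cauchy's estimates.

Finally, (3.2), (4.5) and Lemma A.2 give $\|S^m\|\preceq1$. With $D=P_{\bar Z}$ and $B=B_{\bar Z}$, we have
$$
S^mD=(1-D)^mD-h\sum_{j<m}S^{m-1-j}B(1-D)^jD .
$$
Hence $\|S^mW\|\preceq(m+1)^{-1}+h(1+\log K)$. Since $h(m+1)\le2T$, this proves (4.4). ∎

### 4.3. Stability over all time steps

The next result is the core of the proof. It needs no relation between the size $\epsilon$ of the perturbation and $h$, beyond $\log K\le\Lambda$.

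**Proposition 4.4.** *Let $\|U^0\|\le R_0\preceq1$ and $R=1+R_0\max_{m\le K}\|S^m\|$. Suppose that a kernel path $Q[U]$ is assigned to each $U$ in the real or complex ball of radius $R$, with*
$$
|Q[U]-\bar Z|\le\epsilon,\qquad|Q[U]-Q[U']|\le\epsilon\|U-U'\| .
$$
*In the real case, all data are assumed real. If $\epsilon$ and $\|v\|$ are small, then the sequence $U^{k+1}=S_{Q[U^k]}U^k+W_{Q[U^k]}v$ stays in this ball for $k\le K$, and*
$$
\max_{k\le K}\|U^k-S^kU^0\|\preceq\epsilon+\|v\| .
$$

*Proof.* Suppose that $U^0,\dots,U^{k_0}$ lie in the ball, where $k_0<K$. We prove the estimate for $k\le k_0+1$, uniformly in $k_0$. Its right-hand side is small, so $U^{k_0+1}$ also lies in the ball, and the proposition follows by induction.

Put $x^j=U^j-v$ and $P_j=P_{Q[U^j]}$, with the convention $P_{k_0+1}=P_{k_0}$. Keep the notation $D$ and $B$ from the last proof. By Lemma 4.3,
$$
x^{j+1}=(1-P_j)x^j-hb^j,\qquad b^j=BU^j+O_\Lambda(\epsilon+\|v\|).
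$$
Let $f_m$ be polynomials with $f_{m+1}(z)=(1-z)f_m(z)$. Telescoping the sequence $f_{k-j}(P_j)x^j$ gives
$$
f_0(P_k)x^k=f_k(P_0)x^0+\sum_{j<k}\Big(\big[f_{k-1-j}(P_{j+1})-f_{k-1-j}(P_j)\big]x^{j+1}-hf_{k-1-j}(P_j)b^j\Big). \tag{4.6}
$$

*Step 1: total variation.* Let $\Delta_j=\|U^{j+1}-U^j\|\le\|P_jx^j\|+h\|b^j\|$. Take $f_m(z)=z(1-z)^m$ in (4.6). The norm and derivative bounds of Lemma 4.3 give, for $k\le k_0$,
$$
\Delta_k\preceq h+\frac1{k+1}+\sum_{j<k}\frac{\epsilon\Delta_j+h}{k-j}.
$$
Summing over $k$ and using $\log K\le\Lambda$, we get $\sum\Delta_k\preceq1+\epsilon\sum\Delta_k$. Since $\epsilon$ is small, $\sum_{k\le k_0}\Delta_k\preceq1$.

*Step 2: comparison.* Now take $f_m(z)=(1-z)^m$. By Step 1, the square brackets in (4.6) contribute $O_\Lambda(\epsilon)$ in total. In the other terms, replace $P_j$ by $D$, $x^j$ by $U^j$, and $b^j$ by $BU^j$. For $k\le k_0+1$ this yields
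$$
U^k=(1-D)^kU^0-h\sum_{j<k}(1-D)^{k-1-j}BU^j+E^k,\qquad\|E^k\|\preceq\epsilon+\|v\| .
$$
The sequence $y^k=U^k-E^k$ satisfies $y^0=U^0$ and $y^{k+1}=Sy^k-hBE^k$. By (4.4), $\|y^k-S^kU^0\|\preceq\max_j\|E^j\|$, which completes the proof. ∎

### 4.4. The trained network

We use the following inequality of Pinelis [19, Theorem 3.5]. If $\xi_j$ are martingale differences in a separable Hilbert space and $\|\xi_j\|\le b_j$ for constants $b_j$, then
$$
\mathbb P\Big(\Big\|\sum_j\xi_j\Big\|>x\Big(\sum_jb_j^2\Big)^{1/2}\Big)\le2e^{-x^2/2}. \tag{4.7}
$$
We always apply it with $x=\Lambda^2$.

Fix an integer $M\ge2/(1-\delta)$. Define tensors by $\Xi_0=\sigma$ and $\Xi_{j+1}=\sum_l\partial_l\Xi_j\otimes\partial_l\sigma$. The map $\sigma$ is smooth with values in $\mathcal V$. The substitution $y=\alpha x+c$ bounds each of its derivatives on $\Theta(2r_n)$ by a constant times a power of $r_n$. Hence $\Xi_0,\dots,\Xi_{M+1}$ and their first two derivatives are $\preceq1$ on that set.

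For a seed $(\theta_0^i)_{i\le n}$, put
$$
v=n^{-\delta}\sum_i\sigma(\theta_0^i),\qquad q_j=\frac{\varepsilon^{j-1}}n\sum_i\Xi_j(\theta_0^i),\qquad\bar q_j=\mathbb Eq_j\qquad(1\le j\le M).
$$
Thus $v$ is the initial output, $q_1$ is the initial tangent kernel, and $\bar q_1=\bar Z$. The tensors $q_j$ with $j\ge2$ are needed only in Section 5. Since $\mathbb Ev=0$, inequality (4.7) shows that
$$
\|v\|\preceq\nu,\qquad|q_j-\bar q_j|\preceq\varepsilon^{j-1}n^{-1/2}\qquad(1\le j\le M) \tag{4.8}
$$
with probability at least $1-e^{-\Lambda^3}$. We fix the exponents in (4.8) and call a seed *good* if it satisfies these bounds.

**Lemma 4.5.** *Fix a good seed, and let $U,U'$ be real with norms $\preceq1$. The flow (2.1) with data $U$ exists on $[0,\tau]$, and each neuron stays in the interior of $\Theta(2r_n)$. The network solves (4.2) with a kernel path $Q[U]$ that satisfies*
$$
|Q[U]-\bar Z|\preceq\varepsilon,\qquad|Q[U]-Q[U']|\preceq\varepsilon\|U-U'\| .
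$$

*Proof.* With $V_s=V^n(\boldsymbol\theta_s)$ and $\rho_s$ as in (4.2), equation (2.1) reads
$$
\dot\theta_s^i=\varepsilon\,\langle\rho_s,\nabla\sigma(\theta_s^i)\rangle . \tag{4.9}
$$
By the chain rule, (4.2) holds with $Q_s=n^{-1}\sum_i\Xi_1(\theta_s^i)$. The loss decreases along the flow, so
$$
\|\rho_s\|_*\le C\|JU-V_s\|_h\le C\|JU-v\|_h\preceq1 .
$$
The ball of radius $1/(2r_n)$ around $\theta_0^i$ lies in $\Theta(2r_n)$. Until some neuron reaches the boundary of its ball, (4.9) gives $|\theta_s^i-\theta_0^i|\preceq\varepsilon$. Since $\varepsilon$ is small, no neuron does so. This proves existence and $|Q[U]-q_1|\preceq\varepsilon$. The first bound now follows from (4.8).

Let primes refer to the data $U'$. Subtracting the two versions of (4.9) gives
$$
\sup_s|\theta_s^i-\theta_s'^i|\preceq\varepsilon\sup_s\|\rho_s-\rho_s'\|_*+\varepsilon\sup_s|\theta_s^i-\theta_s'^i|,
$$
and the last term can be absorbed. By Lemma 4.3,
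$$
|Q[U]-Q[U']|\preceq\varepsilon\sup_s\|\rho_s-\rho_s'\|_*\preceq\varepsilon\|U-U'\|+\varepsilon\,|Q[U]-Q[U']| .
$$
Absorbing once more proves the second bound. ∎

*Proof of Theorems 4.1 and 2.1.* If the common seed is good, Lemma 4.5 verifies the hypotheses of Proposition 4.4 with $\epsilon\preceq\varepsilon$ and $\|v\|\preceq\nu$. This proves Theorem 4.1. Since $\varepsilon+\nu$ is small, Theorem 2.1 follows from Theorem 3.1. ∎

## 5. Convergence and collapse with fresh seeds

With fresh seeds the kernel jumps between consecutive steps, and the total variation argument no longer applies directly. We apply it to an averaged scheme and treat the fluctuations as a martingale.

Throughout this section, each seed is conditioned to be good. This preserves independence and changes probabilities by at most $Ke^{-\Lambda^3}\to0$. It changes the mean of each $q_j$ by less than $n^{-3}$. The symbol $\bar q_j$ still denotes the unconditioned mean.

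Reversing the signs of all $\beta^i$ sends $v$ to $-v$ and $q_j$ to $(-1)^{j+1}q_j$. Hence $\bar q_j=0$ for even $j$, and the conditioned law is invariant under this reversal. Together with Lemma 4.3 and Taylor's formula, this gives
$$
\|S_{q_1}-S\|+\|W_{q_1}-W\|\preceq n^{-1/2},\qquad\|\mathbb ES_{q_1}-S\|\preceq n^{-1},\qquad\mathbb E[W_{q_1}v]=0. \tag{5.1}
$$
We write $S_j$, $W_j$ and $v_j$ for the values of $S_{q_1}$, $W_{q_1}$ and $v$ in the step from $U^j$ to $U^{j+1}$.

### 5.1. Convergence above the critical width

**Proposition 5.1.** *Let $L\le K$ with $L/n$ small, and start the method from a deterministic $U^0$ with $\|U^0\|\le R_0\preceq1$. With probability at least $1-e^{-\Lambda}$,*
$$
\max_{k\le L}\|U^k-S^kU^0\|\preceq\varepsilon+\nu+\sqrt{L/n}. \tag{5.2}
$$
*If $\beta_0=0$ and $Y^k=S_{k-1}\cdots S_0U^0$, then, with the same probability,*
$$
\max_{k\le L}\|U^k-Y^k\|\preceq\varepsilon . \tag{5.3}
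$$

The proof uses an expansion of a single step. Put $\nu_0=n^{-1/2}$ if $\beta_0=0$, and $\nu_0=\nu$ otherwise. In both cases $\|v\|+|q_1-\bar Z|\preceq\nu_0$. Let $\chi=\varepsilon\nu_0\sqrt n$, so that $\chi=\varepsilon$ in the first case and $\chi=1$ in the second.

**Lemma 5.2.** *Let $1\le R_1\preceq1$. There is a deterministic map $\Phi$ with the following properties on the ball $\|U\|\le R_1$.*

*(a) For $m\le K$, the map $\Gamma_m=\Phi^m-S^m$ and its first two derivatives are $\preceq\varepsilon^2$.*

*(b) One training with data $U$ returns $\Phi(U)+\zeta$, where*
$$
\zeta=(S_{q_1}-S)U+W_{q_1}v+\xi,\qquad\|\xi\|\preceq\varepsilon n^{-1/2},\qquad\|\mathbb E\xi\|\preceq\chi/n .
$$

*Proof.* By (4.9), the tensors $Q_s^{(j)}=\varepsilon^{j-1}n^{-1}\sum_i\Xi_j(\theta_s^i)$ satisfy $\dot Q_s^{(j)}=Q_s^{(j+1)}\rho_s$. This is the neural tangent hierarchy of [6]. We have $|Q^{(M+1)}|\preceq\varepsilon^M\le n^{-2}$. Write $q'=(q_2,\dots,q_M)$ and $q=(q_1,q')$. Repeated integration gives
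$$
Q[U]=q_1+\Psi(q',\rho)+O_\Lambda(n^{-2}), \tag{5.4}
$$
where
$$
\Psi(q',\rho)_s=\sum_{j=2}^M\int_{0<s_{j-1}<\dots<s_1<s}q_j\,\rho_{s_{j-1}}\cdots\rho_{s_1}\,ds_1\cdots ds_{j-1}.
$$

Let $R_2=1+2R_1\max_{m\le K}\|S^m\|$. We now regard $(U,v,q)$ as free complex variables in the domain
$$
\|U\|,\|v\|<2R_2,\qquad|q_1-\bar Z|,\ |q'|<\Lambda^{-C}.
$$
Let $\rho(Q;U,v)$ be the residual in (4.2). For $C$ large enough, Lemma 4.3 shows that
$$
Q\mapsto q_1+\Psi\big(q',\rho(Q;U,v)\big)
$$
is a $\frac12$-contraction of the ball $|Q-\bar Z|\le\Lambda^{-3}$. Its fixed point $\tilde Q(U,v,q)$ is holomorphic, being the uniform limit of the Picard iterates. It satisfies $|\tilde Q-q_1|\preceq|q'|$. For a good seed, (5.4) implies $|Q[U]-\tilde Q|\preceq n^{-2}$. Hence the training returns
$$
S_{q_1}U+W_{q_1}v+\mathcal N(U,v,q)+O_\Lambda(n^{-2}),\qquad\mathcal N=(S_{\tilde Q}-S_{q_1})U+(W_{\tilde Q}-W_{q_1})v .
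$$
Define
$$
\Phi(U)=SU+\mathcal N(U,0,\bar q)=S_{\tilde Q(U,0,\bar q)}U .
$$

(a) Since $\bar q_2=0$, we have $|\bar q'|\preceq\varepsilon^2$. So $\tilde Q(U,0,\bar q)-\bar Z$ is $O_\Lambda(\varepsilon^2)$. By Cauchy's estimates, so is its derivative in $U$ for $\|U\|\le R_2$. Proposition 4.4, with $v=0$, gives $\|\Gamma_m(U)\|\preceq\varepsilon^2$ on the complex ball of radius $2R_1$. The map $\Gamma_m$ is holomorphic there, and Cauchy's estimates prove (a).

(b) The map $\mathcal N$ is holomorphic and $\|\mathcal N\|\preceq|q'|$. On the domain with halved radii, its derivatives of order at most two are therefore $\preceq1$. Those that involve no differentiation in $q'$ are $\preceq|q'|$. For a good seed, $|q'-\bar q'|\preceq\varepsilon n^{-1/2}$ and $|q'|\preceq\varepsilon^2$.

Expand $\mathcal N(U,v,q)$ around $(U,0,\bar q)$. The linear term has mean $O_\Lambda(n^{-3})$, and its norm is $\preceq\varepsilon^2\nu_0+\varepsilon n^{-1/2}\preceq\varepsilon n^{-1/2}$. The remainder is
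$$
\preceq\varepsilon^2\nu_0^2+\nu_0\,\varepsilon n^{-1/2}+\varepsilon^2n^{-1}\preceq\chi/n .
$$
Since $n^{-2}\le\chi/n\le\varepsilon n^{-1/2}$, this proves (b). ∎

*Proof of Proposition 5.1.* Let $R=1+R_0\max_{m\le K}\|S^m\|$ and $R_1=1+R(1+\|S\|)$. Let $\varsigma$ be the first index $j$ with $\|U^j\|>R$. For $j<\varsigma$, write $U^{j+1}=\Phi(U^j)+\zeta_j$ as in Lemma 5.2. Both $U^{j+1}$ and $\Phi(U^j)$ lie in the ball of radius $R_1$. By (5.1), we have $\|\zeta_j\|\preceq\nu_0$, and the mean of $\zeta_j$ given the earlier seeds is $O_\Lambda(1/n)$.

For $k\le\min\{L,\varsigma\}$, and with $m=k-1-j$, telescoping and Lemma 5.2(a) give
$$
\begin{aligned}
U^k-\Phi^k(U^0)&=\sum_{j<k}\big[\Phi^m(\Phi(U^j)+\zeta_j)-\Phi^m(\Phi(U^j))\big]\\
&=\sum_{j<k}\big[S^m\zeta_j+\Gamma_m'(\Phi(U^j))\zeta_j+O_\Lambda(\chi/n)\big].
\end{aligned}
$$
The terms $S^m\xi_j+\Gamma_m'(\Phi(U^j))\zeta_j$ are $O_\Lambda(\varepsilon n^{-1/2})$, and their conditional means are $O_\Lambda(\chi/n)$. Multiply them by $\mathbf 1_{\{j<\varsigma\}}$, subtract their conditional means, and apply (4.7) for each $k$. We obtain
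$$
U^k=S^kU^0+\sum_{j<k}S^m\big[(S_j-S)U^j+W_jv_j\big]+E^k,\qquad\|E^k\|\preceq\varepsilon+\chi L/n. \tag{5.5}
$$
The exceptional events in this proof have total probability at most $CLe^{-\Lambda^4/2}\le e^{-\Lambda}$.

By (5.1), the same argument bounds the sum of the terms $S^m(S_j-S)U^j$ by $O_\Lambda(\sqrt{L/n})$. The terms $S^mW_jv_j$ are centered. By (4.4) and (5.1), their norms are $\preceq\nu/(m+1)+\nu n^{-1/2}$, so their sum is $O_\Lambda(\nu)$. This proves (5.2) for $k\le\min\{L,\varsigma\}$. The bound is small, which forces $\varsigma>L$.

Now let $\beta_0=0$. Then $v_j=0$, and $\|E^k\|\le\bar\epsilon$ for a deterministic $\bar\epsilon\preceq\varepsilon$. The sequence $Y^k$ satisfies (5.5) without remainder. Thus
$$
U^k-Y^k=\sum_{j<k}S^m(S_j-S)(U^j-Y^j)+E^k .
$$
Stop also at the first index $j$ with $\|U^j-Y^j\|>2\bar\epsilon$. By (4.7) and (5.1), the stopped sums are $O_\Lambda(\bar\epsilon\sqrt{L/n})$, hence at most $\bar\epsilon$. So the stopping index exceeds $L$, and (5.3) follows. ∎

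*Proof of Theorem 2.2(i).* If $n\ge K^p$ with $p>1$, then $K/n$ is small. Apply (5.2) with $L=K$, and then Theorem 3.1. ∎

### 5.2. Collapse below the critical width

Let $\beta_0=0$. Then $Z=\mathbb E[X\otimes X]$ with $X=\psi(\alpha_0\,\cdot+c_0)$. The kernel $q_1$ is the mean of $n$ independent copies of $\hat X\otimes\hat X$, where $\hat X$ has clipped parameters. The next lemma shows that every fixed function has, on average, a fraction at least of order $1/n$ of its energy in the slowly trained modes of $q_1$.

**Lemma 5.3.** *Let $\beta_0=0$, and let $g>0$ not be an eigenvalue of $Z$. Regard $q_1$ as an operator on $\mathcal H$. Then, for an unconditioned seed,*
$$
\liminf_{n\to\infty}\ \inf_{\|w\|_0=1}\ n\,\mathbb E\big\|\mathbf 1_{[0,g]}(q_1)\,w\big\|_0^2>0 .
$$

*Proof.* Write $\Pi(A)=\mathbf 1_{(g,\infty)}(A)$ for self-adjoint $A$. Near $Z$ this is a Riesz projection, and it depends smoothly on $A$. Suppose that, along a subsequence, unit vectors $w_n$ satisfy
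$$
\mathbb E\|w_n-\Pi(q_1)w_n\|_0^2=o(1/n).
$$
Since $q_1\to Z$ in probability, we get $\|w_n-\Pi(Z)w_n\|_0\to0$. The projection $\Pi(Z)$ has finite rank, so we may assume that $w_n$ converges to a unit vector $w$ in its range.

For large $n$, in the operator norm of $\mathcal H$,
$$
\Pi(q_1)=\Pi(\bar Z)+\Pi'(\bar Z)[q_1-\bar Z]+O(|q_1-\bar Z|^2).
$$
This also holds when $q_1$ is far from $\bar Z$, because projections have norm at most one. The summands of $q_1$ are bounded by a power of $\log n$, so $\mathbb E|q_1-\bar Z|^4=o(1/n)$. The variance of $\Pi(q_1)w_n$ is $o(1/n)$ by assumption. Hence so is the variance of the linear term applied to $w_n$, which means that
$$
\mathbb E\big\|\Pi'(\bar Z)[\hat X\otimes\hat X-\bar Z]\,w_n\big\|_0^2\to0 .
$$
We have $\Pi'(\bar Z)[\bar Z]=0$, because $\Pi(t\bar Z)$ is constant near $t=1$. Fatou's lemma now gives $\Pi'(Z)[X\otimes X]w=0$ almost surely.

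Differentiating $A\Pi(A)=\Pi(A)A$ shows that
$$
\langle e_j,\Pi'(Z)[E]e_i\rangle=\frac{\langle e_j,Ee_i\rangle}{\gamma_i-\gamma_j}\qquad\text{for }\gamma_j<g<\gamma_i .
$$
Thus, for every $j$ with $\gamma_j<g$,
$$
\langle X,e_j\rangle\,\langle X,w^{(j)}\rangle=0,\qquad w^{(j)}=\sum_{\gamma_i>g}\frac{\langle w,e_i\rangle}{\gamma_i-\gamma_j}\,e_i . \tag{5.6}
$$
By continuity and full support, (5.6) holds for $X=\psi(\alpha\,\cdot+c)$ with every $\alpha\ne0$ and every $c$.

As $j\to\infty$, $w^{(j)}$ converges to $Z^{-1}w\ne0$. By the density of networks [12, Theorem 3.11], there are some $\alpha\ne0$ and an open ball of biases $c$ on which $|\langle X,Z^{-1}w\rangle|$ is bounded away from zero. For these biases, (5.6) gives $\langle X,e_j\rangle=0$ for all $j$ beyond a fixed index. So infinitely many translates of $\psi(\alpha\,\cdot)$ lie in a finite-dimensional space. This is impossible, since the Fourier transform shows that distinct translates of a nonzero $L^2$ function are linearly independent. ∎

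*Proof of Theorem 2.2(ii).* Fix $\eta>0$ with $2\eta<\min\{1-\delta,\ 1/p-1\}$. Then $h\le Tn^{-1-2\eta}$.

*Step 1: choice of $\omega_n$.* Given $\omega\ge1$, choose $g<\eta/(2\omega)$ as in Lemma 5.3. For $\tau\le\omega\log n$, we have $e^{-\tau q_1}\ge n^{-\eta/2}\,\mathbf 1_{[0,g]}(q_1)$. Bad seeds have probability less than $n^{-3}$. Hence, for $n\ge n(\omega)$ and a seed conditioned to be good,
$$
\mathbb E\,e^{-\tau q_1}\ge n^{-1-\eta}\quad\text{on }\mathcal H. \tag{5.7}
$$
Let $\omega_n\le\log n$ tend to infinity so slowly that $n\ge n(\omega_n)$ for all large $n$.

*Step 2: one linearized step.* The kernel $q_1$ is symmetric and nonnegative, and $|q_1|\le C$. The arguments for (3.2) and (4.5) therefore apply to it and give
$$
\|S_jw\|_h\le(1+Ch)\|w\|_h,\qquad\|S_jw\|\le C\tau\|w\|_h. \tag{5.8}
$$
By (4.3) and the second of these bounds,
$$
\begin{aligned}
\|S_jw\|_h^2&\le\|(1-e^{-\tau q_1})w\|_0^2+O_\Lambda\big(h\|w\|\,\|w\|_0+h^2\|w\|^2+h\|w\|_h^2\big)\\
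&\le\|w\|_0^2-\langle e^{-\tau q_1}w,w\rangle+\tfrac h2a(w)+O_\Lambda(h)\|w\|_h^2 .
\end{aligned}
$$
The last line uses the inequalities of Young and Gårding. Since $hn^{1+\eta}$ is small, (5.7) yields
$$
\mathbb E\|S_jw\|_h^2\le\big(1-\tfrac12n^{-1-\eta}\big)\|w\|_h^2 .
$$
Fix $m\ge\max\{2,3/(p\kappa)\}$. For large $n$, the first bound in (5.8) extends this to
$$
\mathbb E\|S_jw\|_h^m\le\big(1-\tfrac14n^{-1-\eta}\big)\|w\|_h^m .
$$
With $L=\lceil n^{1-\eta}\rceil$ and $\lambda=n^{-2\eta}/(8m)$, independence gives
$$
\big(\mathbb E\|S_{L-1}\cdots S_0w\|_h^m\big)^{1/m}\le(1-\lambda)\|w\|_h. \tag{5.9}
$$

*Step 3: iteration over blocks.* Divide the time steps into blocks of length $L$; the last block may be shorter. Let $A_i$ be the event that, for every $i'<i$, we have $\|U^{i'L}\|_h\le\Lambda$ and (5.3) holds on block $i'$, started from $U^{i'L}$. We use Proposition 5.1 with $R_0=\Lambda^3$.

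On $A_i$, estimates (5.3) and (5.8) give $\|U^{iL}\|\le\Lambda^3$. Thus the proposition applies to block $i$, conditionally on the past. Put $y_i=\|U^{iL}\|_h\mathbf 1_{A_i}$. By (5.3), (5.9) and Minkowski's inequality,
$$
(\mathbb Ey_{i+1}^m)^{1/m}\le(1-\lambda)(\mathbb Ey_i^m)^{1/m}+O_\Lambda(\varepsilon).
$$
The ratio $\varepsilon/\lambda$ is small, because $2\eta<1-\delta$. Therefore
$$
(\mathbb Ey_i^m)^{1/m}\le Ce^{-\lambda i}+\Lambda^{-2}.
$$
Markov's inequality gives $\mathbb P(y_i>\Lambda)\le(C/\Lambda)^m$ for all $i$. If $iLh\ge t_*/2$, then $\lambda i$ is at least a constant multiple of $n^\eta$, and so $\mathbb P(y_i>\Lambda^{-1})\le(2/\Lambda)^m$.

There are at most $n^{2/p}$ blocks, and $\Lambda^m\ge n^{3/p}$. By a union bound, with probability tending to one, all events $A_i$ occur, (5.3) holds on every block, and $y_i\le\Lambda^{-1}$ whenever $iLh\ge t_*/2$. Since $Lh\to0$, every $t_k\ge t_*$ belongs to such a block. There, (5.3) and (5.8) give $\|U^k\|_0\le2\Lambda^{-1}+O_\Lambda(\varepsilon)$, which tends to zero. ∎

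## Appendix A. Auxiliary results

### A.1. The tangent kernel

The following facts are essentially contained in [12].

**Lemma A.1.** *We have $|\bar Z-Z|\to0$ as $n\to\infty$. The operator $Z$ on $\mathcal H$ is self-adjoint, nonnegative, injective and of trace class. Its eigenfunctions belong to $\mathcal V$ and span a dense subspace of $\mathcal V$.*

*Proof.* The substitution $y=\alpha x+c$ gives, as in [12, Lemma A.4],
$$
\sum_l\|\partial_l\sigma(\theta)\|^2\le C(1+\beta^2)(1+|c|^2)\big(|\alpha|^{-d-2}+|\alpha|\big).
$$
This is integrable by Assumption (NNI), so $Z$ has finite trace. Clipping does not increase $|\beta|$ or $|c|$, and it moves $|\alpha|$ towards $1$. Dominated convergence gives $\bar Z\to Z$.

For $f\in\mathcal V^*$, we have $\langle f,Zf\rangle\ge\mathbb E\langle f,\psi(\alpha_0\,\cdot+c_0)\rangle^2$. If $Zf=0$, then continuity and full support imply that $f$ annihilates every $\psi(\alpha\,\cdot+c)$ with $\alpha\neq0$. These functions span a dense subspace of $\mathcal V$ [12, Theorem 3.11], so $f=0$.

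Finally, $e_j=\gamma_j^{-1}Ze_j\in\mathcal V$. If $f\in\mathcal V^*$ annihilates every $e_j$, then $\langle Zf,e_j\rangle=\gamma_j\langle f,e_j\rangle=0$ for all $j$. Hence $Zf=0$ and $f=0$. ∎

### A.2. The exact time step

**Lemma A.2.** *Let $h$ be sufficiently small, $z\in\mathcal V$ and $f\in\mathcal V^*$. Then $w=Jz-h(1+h\mathcal L)^{-1}f$ satisfies*
$$
\|w\|_h^2\le(1+Ch)\|z\|_0^2+\tfrac h2a(z)+Ch\|f\|_*^2 .
$$

*Proof.* Testing $(1+h\mathcal L)w=z-hFz-hf$ with $w$ gives
$$
\|w\|_0^2+2h\,a(w)\le\|z-hFz\|_0^2+2h\|f\|_*\|w\| .
$$
By the inequalities of Young and Gårding,
$$
2\|f\|_*\|w\|\le\lambda_1^{-1}\|f\|_*^2+a(w)+\lambda_2\|w\|_0^2,\qquad\|z-hFz\|_0^2\le(1+Ch)\|z\|_0^2+\tfrac h4a(z).
$$
Insert these bounds and divide by $1-h\lambda_2\ge\frac12$. ∎
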